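# On the Order of the Stationary Values under an Indefinite Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a quadratic function under one quadratic constraint whose Hessian has at most $q$ negative eigenvalues, and list its stationary values by strictly decreasing Lagrange multiplier. For a least squares constraint, where $q=0$, Gander proved that this list is monotone. We find the exact form of his theorem for every $q$. If the quadric is nonsingular, the list becomes strictly increasing after at most $q$ deletions, each removing consecutive terms that form a cyclic shift of a strictly increasing sequence. For a singular quadric there is one more possibility: all but at most $q$ of the values coincide. Every list allowed by this statement occurs in sufficiently high dimension. For each fixed ellipsoid or hyperboloid we also determine which nonempty lists are the complete list of stationary values of a generic quadratic function.

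## 0. Introduction.

Let

$$f(x)=x^TAx+2a^Tx+a_0,\qquad g(x)=x^TBx+2b^Tx+b_0,\qquad x\in\mathbb R^n,$$

where $A$ and $B$ are real symmetric matrices, possibly indefinite. We study the stationary values of the problem

$$f(x)=\min\quad\text{subject to}\quad g(x)=0,\tag{0.1}$$

and of the same problem with $g(x)\le0$.

For $g(x)=\|Cx-d\|^2-\alpha^2$, Gander [7, Theorems 2.1 and 7.1] showed that two stationary points $(x_1,\lambda_1)$, $(x_2,\lambda_2)$ of $f+\lambda g$ satisfy

$$f(x_2)-f(x_1)=\frac{\lambda_1-\lambda_2}{2}\,\|C(x_1-x_2)\|^2 .\tag{0.2}$$

So the values rise as the multipliers fall, and the largest multiplier gives the minimum.

An example shows what happens when $B$ is indefinite. Minimize $(u-4)^2+v^2$ on the hyperbola $u^2-v^2-1=0$. The stationary points $(1,0)$, $(2,\pm\sqrt3)$, $(-1,0)$ have the multipliers $3,1,-5$ and the values $9,7,25$. The analogue of (0.2) still holds, but its right side has no fixed sign, and monotonicity is lost.

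We show that the loss is limited in a precise way. Apart from one degenerate case on singular quadrics, each negative eigenvalue of $B$ permits one cyclically increasing block to be inserted into an increasing list, and nothing more (Theorem 2.1). This holds in every dimension and for every $f$. Conversely, every such list occurs if the dimension is large enough (Theorem 3.1). For a fixed ellipsoid or hyperboloid and generic $f$, Theorem 4.1 describes all nonempty complete lists.

The monotonicity on a sphere goes back to Forsythe and Golub [6] in 1965. Simpler proofs were given by Spjøtvoll [12] and by Kahan, whose unpublished identity for the sphere is reported in [7]. Wang, Song and Xia [13, Lemma 3.1] included the interior stationary points of a ball, and deduced that a local nonglobal minimizer on a ball has the second smallest stationary value. Chen and Yuan [4] studied monotonicity for two ellipsoidal constraints under a partial order of the multipliers.

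For indefinite $B$, Moré [10] characterized the global minimizers. Ai, Zhang and Yuan [1] proved that there are at most two local nonglobal minimizers if some matrix $A+\lambda B$ is definite. If some $A+\lambda_0B$ is positive semidefinite, a second identity of Gander, (1.5) below, orders the values by $|\lambda-\lambda_0|$. We know of no earlier description of the order of all stationary values on an arbitrary quadric.

## 1. Basic Definitions and Remarks.

Put

$$\hat A=\begin{pmatrix}A&a\\a^T&a_0\end{pmatrix},\quad \hat B=\begin{pmatrix}B&b\\b^T&b_0\end{pmatrix},\quad \hat x=\begin{pmatrix}x\\1\end{pmatrix},\quad e=\begin{pmatrix}0\\1\end{pmatrix}.$$

The quadric is *nonsingular* if $\det\hat B\ne0$. We write $\nu(M)$ for the number of negative eigenvalues of a symmetric matrix $M$, $\mathbf 1$ for a vector of ones, $e_j$ for the unit vectors, and $\mathbb C^\pm$ for the open upper and lower half planes.

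By the *normal equations* we mean

$$(A+\lambda B)x=-(a+\lambda b),\qquad g(x)\le0,\qquad \lambda g(x)=0.\tag{1.1}$$

The sign of $\lambda$ is not restricted. Thus (1.1) covers both the stationary points of (0.1) and the Karush–Kuhn–Tucker points for $g(x)\le0$.

Let $(x_i,\lambda_i)$, $i=1,\dots,k$, be solutions and put $f_i=f(x_i)$. The first $n$ components of $(\hat A+\lambda_i\hat B)\hat x_i$ vanish, and its product with $\hat x_i$ is $f_i$. Hence

$$(\hat A+\lambda_i\hat B)\hat x_i=f_i\,e.\tag{1.2}$$

Let $L_{ij}=\hat x_i^T\hat B\hat x_j$. By (1.2) we have $\hat x_j^T\hat A\hat x_i=f_i-\lambda_iL_{ij}$. The left side is symmetric in $i$ and $j$, so

$$(\lambda_i-\lambda_j)L_{ij}=f_i-f_j,\qquad L_{ii}=g(x_i)\le0.\tag{1.3}$$

A symmetric matrix satisfying the first equation of (1.3) is a *Loewner matrix* [9] with nodes $\lambda_i$ and values $f_i$. If $g(x_i)=g(x_j)=0$, expanding the products gives Gander's two identities:

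$$(x_i-x_j)^TB(x_i-x_j)=-2L_{ij},\tag{1.4}$$

$$(x_i-x_j)^T(A+\lambda_0B)(x_i-x_j)=(\lambda_i+\lambda_j-2\lambda_0)L_{ij}\qquad(\lambda_0\in\mathbb R).\tag{1.5}$$

By (1.3), equal multipliers give equal values. We therefore always take $\lambda_1>\dots>\lambda_k$, and call $(f_1,\dots,f_k)$ a *list of stationary values*. The list is *complete* if every multiplier is used.

**Definition.** A finite sequence is *cyclically increasing* if one of its cyclic shifts is strictly increasing. A *deletion* removes from a sequence a cyclically increasing block of consecutive terms and closes the gap. The *defect* $\delta(f_1,\dots,f_k)$ is the least number of successive deletions that leave a strictly increasing, possibly empty, sequence.

A single term is cyclically increasing, and so is any pair of different terms. The sequence $(1,8,9,3,4,2,5)$ has defect $1$, since we may delete $(8,9,3,4)$. The sequences $(4,3,2,1)$ and $(3,6,9,2,5,8,1,4,7)$ have defect $2$.

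A partition of $\{1,\dots,N\}$ is *noncrossing* if there are no $i<j<i'<j'$ with $i,i'$ in one class and $j,j'$ in another. It is *admissible* for $(y_1,\dots,y_N)$ if it is noncrossing and the subsequence belonging to each class is cyclically increasing.

Finally, for $p\ge1$ and $q\ge0$, let

$$g_{p,q}(x)=x^T\operatorname{diag}(I_p,-I_q)\,x-1,\qquad x\in\mathbb R^{p+q}.$$

Every ellipsoid or hyperboloid takes this form after an affine change of variables and multiplication of $g$ by a constant. A negative constant reverses the order of the multipliers.

## 2. The Order of the Stationary Values.

Identity (1.4) concerns one entry of $L$ at a time. We use the inertia of the whole matrix.

### 2.1 The Inertia of a Loewner Matrix.

**Lemma 2.1.** *Let $h$ be a nonconstant real rational function such that all but finitely many points of $\mathbb C^-$ have at most $\nu$ preimages in $\mathbb C^+$. Let $t_1>\dots>t_N$ be real points, not poles of $h$, with $h'(t_i)\le0$. Then the sequence $y_i=h(t_i)$ has an admissible partition with at most $\nu$ classes.*

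**Proof.** Choose $R>\max|y_i|$, and then $\eta>0$ so small that the rectangle

$$U=\{w:\ |\operatorname{Re}w|<R,\ -\eta<\operatorname{Im}w<0\}$$

contains no critical value of $h$. Since $U$ is simply connected, $h^{-1}(U)$ is the disjoint union of the images of conformal inverse branches defined on $U$. No image meets $\mathbb R\cup\{\infty\}$, because $h$ is real. Let $\varphi_1,\dots,\varphi_s$ be the branches with image in $\mathbb C^+$. By assumption $s\le\nu$.

Each branch extends continuously to $\overline U$ as a map to the Riemann sphere. Indeed, its cluster set at a boundary point $w$ is connected and lies in the finite set $h^{-1}(w)$.

Near $t_i$ we have $h(z)-y_i\sim\gamma(z-t_i)^r$ with real $\gamma\ne0$. Here either $r=1$ and $\gamma<0$, or $r\ge2$. In both cases there are points $z\in\mathbb C^+$ arbitrarily near $t_i$ with $h(z)\in U$. Hence $t_i=\varphi_\mu(y_i)$ for some $\mu$. We choose one such $\mu$ and put $i$ into class $\mu$.

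Two points $t_i$ of class $\mu$ can be joined by an arc through $\varphi_\mu(U)$. Arcs belonging to different classes are disjoint and run through $\mathbb C^+$, so their endpoints cannot interlace. Thus the partition is noncrossing.

The values in a class are distinct, since $t_i=\varphi_\mu(y_i)$. Let $i<j<l$ lie in class $\mu$, and join a point of $U$ to $y_i,y_j,y_l$ by three segments. Their images under $\varphi_\mu$ are arcs through $\mathbb C^+$ that end at $t_i>t_j>t_l$ and meet only at their starting point. They therefore leave that point in clockwise order. Since $\varphi_\mu$ preserves orientation, so do the three segments. The segments start below the real axis, so $(y_i,y_j,y_l)$ is cyclically increasing.

This holds for every triple in the class. Shifting the smallest value of the class to the front therefore gives a strictly increasing sequence. □

The next proof uses three known ideas. A null vector of a Loewner matrix defines a rational interpolant [2]. The number of negative squares of a function bounds the number of its preimages in a half plane [8]. In boundary interpolation, each lost condition uses up one negative square [3]. We prove what we need directly.

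**Lemma 2.2.** *Let $K$ be a Loewner matrix with nodes $t_1>\dots>t_N$, values $y_1,\dots,y_N$, and all $K_{ii}\le0$. Then at least one of the following holds:*

*(a) $(y_1,\dots,y_N)$ has an admissible partition with at most $\nu(K)$ classes;*

*(b) at least $N-\nu(K)$ of the $y_i$ are equal.*

**Proof.** We use induction on $N+\operatorname{rank}K$. For $N=1$, (b) holds. Let $N\ge2$.

*Case 1: $Ku=e_j$ for some $u$ and $j$.* Then $u^TKu=u_j$, and $u$ is $K$-orthogonal to $H=\{c:c_j=0\}$.

If $u_j>0$, put $K'=K-e_je_j^T/u_j$. This matrix satisfies the same hypotheses as $K$, and $K'u=0$. The decomposition $\mathbb R^N=H\oplus\mathbb Ru$ is orthogonal for both forms, and the forms agree on $H$. Hence $\nu(K')=\nu(K)$ and $\operatorname{rank}K'=\operatorname{rank}K-1$. The induction hypothesis for $K'$ gives the assertion.

If $u_j\le0$, let $K'$ be $K$ without row and column $j$. Take a subspace $W\subset H$ of dimension $\nu(K')$ on which $K$ is negative definite. For $u_\varepsilon=u-\varepsilon e_j$ and $w\in W$ we have

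$$u_\varepsilon^TKu_\varepsilon=u_j-2\varepsilon+\varepsilon^2K_{jj}\le-2\varepsilon,\qquad w^TKu_\varepsilon=-\varepsilon\,w^TKe_j .$$

The Schur complement of the block belonging to $W$ is at most $-2\varepsilon+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$. Therefore $\nu(K')\le\nu(K)-1$. If (a) holds for $K'$, we add the class $\{j\}$ and obtain (a) for $K$. If (b) holds for $K'$, it holds for $K$.

*Case 2: no $e_j$ lies in the range of $K$.* Then for every $j$ some null vector of $K$ has a nonzero $j$-th component. Hence there is a vector $c$ with $Kc=0$ and all $c_j\ne0$. Put $T=\operatorname{diag}(t_i)$ and

$$v(z)=\frac{(zI-T)^{-1}c}{\mathbf 1^T(zI-T)^{-1}c},\qquad h(z)=y^Tv(z).$$

These rational functions satisfy $v(t_i)=e_i$, $\mathbf 1^Tv(z)=1$ and $KTv(z)=zKv(z)$. The Loewner property reads $TK-KT=y\mathbf 1^T-\mathbf 1y^T$. Multiplying by $v(z)^T$ and $v(\zeta)$ gives

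$$h(z)-h(\zeta)=(z-\zeta)\,v(z)^TKv(\zeta).\tag{2.1}$$

In particular $h(t_i)=y_i$ and $h'(t_i)=K_{ii}\le0$. If $h$ is constant, (b) holds.

Otherwise, let $w\in\mathbb C^-$ not be the image of one of the finitely many poles of $v$, and let $z_1,\dots,z_r$ be its distinct preimages in $\mathbb C^+$. By (2.1),

$$v(z_j)^TK\,\overline{v(z_l)}=\frac{w-\bar w}{z_j-\bar z_l}=2\operatorname{Im}w\int_0^\infty \exp(\mathrm i sz_j)\,\overline{\exp(\mathrm i sz_l)}\,ds .$$

The exponentials are linearly independent, so this $r\times r$ matrix is negative definite. Hence $r\le\nu(K)$, and Lemma 2.1 gives (a). □

### 2.2 The Ordering Theorem.

**Theorem 2.1.** *Let $\nu(B)\le q$, and let $(f_1,\dots,f_k)$ be a list of stationary values. Then at least one of the following holds:*

*(i) $\delta(f_1,\dots,f_k)\le q$;*

*(ii) the quadric is singular, and at least $k-q$ of the $f_i$ are equal.*

**Proof.** If $k\le q+1$, we obtain (i) by deleting single terms. Let $k\ge q+2$.

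If $\mathbf 1^Tc=0$, then $c^TLc=z^TBz$ with $z=\sum c_ix_i$. So the quadratic form of

$$\tilde L=\begin{pmatrix}L&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}$$

has at most $q$ negative squares on the hyperplane $c_1+\dots+c_k=0$ of $\mathbb R^{k+1}$. Hence $\nu(\tilde L)\le q+1$.

We now turn the border into an additional node. Choose $\xi>\lambda_1$ and $\eta>\max f_i$, and put

$$t_i=\frac1{\xi-\lambda_i},\quad y_i=\frac1{\eta-f_i}\quad(i\le k),\qquad t_{k+1}=y_{k+1}=0 .$$

Then $t_1>\dots>t_{k+1}$. The numbers $y_1,\dots,y_k$ are positive and ordered like the $f_i$. For $i,j\le k$,

$$t_i-t_j=t_it_j(\lambda_i-\lambda_j),\qquad y_i-y_j=y_iy_j(f_i-f_j).$$

Let $S=\operatorname{diag}(y_1/t_1,\dots,y_k/t_k,1)$. By (1.3), $K=S\tilde LS$ is a Loewner matrix with nodes $t_i$, values $y_i$ and nonpositive diagonal. Also $\nu(K)\le q+1$. We apply Lemma 2.2.

Suppose (a) holds. The class containing $k+1$ ends with its smallest value, so its other members form a strictly increasing sequence. There are at most $q$ other classes. Among these, take one for which the difference between its last and first index is smallest. It consists of consecutive terms. Indeed, since the partition is noncrossing, an index in one of its gaps would belong to a class lying entirely in that gap. Such a class would not contain $k+1$ and would have a smaller difference. We delete the chosen class and repeat. This proves (i).

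Suppose (b) holds. Then at least $k-q\ge2$ of the $y_i$ are equal, and their common value cannot be $y_{k+1}$. So some number $\tau$ occurs exactly $r\ge k-q$ times among the $f_i$. If $\hat B$ is singular, this is (ii).

Let $\hat B$ be nonsingular. By (1.2), the $r$ vectors $\hat x_i$ with $f_i=\tau$ are eigenvectors of $\hat B^{-1}(\hat A-\tau ee^T)$ for the distinct eigenvalues $-\lambda_i$. Hence they are linearly independent. By (1.3), the form $\hat B$ is negative semidefinite on their span. Since $\hat B$ is nonsingular, $r\le\nu(\hat B)\le q+1$.

As long as possible, delete two adjacent terms of which exactly one equals $\tau$. Then delete single terms. If $r\le k-r$, the sequence is empty after $k-r\le q$ deletions. Otherwise one term remains after $r-1\le q$ deletions. In both cases (i) holds. □

For $q=0$ the list is strictly increasing or constant. This contains Gander's monotonicity.

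**Corollary 2.1.** *If $\nu(B)\le q$, a list of stationary values has at most $2q$ indices with $f_i>f_{i+1}$. If the quadric is also nonsingular, it has at most $2q$ indices with $f_i\ge f_{i+1}$.*

**Proof.** In case (ii), every inequality $f_i>f_{i+1}$ involves one of at most $q$ exceptional terms.

In case (i), call $f_i\ge f_{i+1}$ a descent, and undo the deletions one at a time. Inserting a strictly increasing block can create descents only at its two ends. Any other cyclically increasing block has one inner descent, and its first term exceeds its last. If such a block also creates descents at both ends, then its two neighbours formed a descent before, and that descent disappears. So each insertion raises the number of descents by at most two. □

The sequence $(2q+1,2q,\dots,1)$ is reduced to one term by deleting $q$ pairs. Theorem 3.1 below therefore shows that the bound $2q$ is attained.

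### 2.3 The Multiplier of the Minimizer.

We use the following result of Moré [10, Theorem 3.2]. If $B\ne0$ and $g$ takes both signs, then a feasible point $x^*$ solves (0.1) if and only if it satisfies (1.1) with some $\lambda^*$ for which $A+\lambda^*B$ is positive semidefinite.

**Corollary 2.2.** *Let $n\ge2$ and $\nu(B)\le q$, and let the quadric be nonsingular. If (0.1) has a solution, its multiplier is among the $2q+1$ largest multipliers of stationary points of (0.1).*

**Proof.** Since $\hat B$ is nonsingular and $n\ge2$, we have $B\ne0$. Moreover $\nabla g\ne0$ on the quadric, so $g$ takes both signs and Moré's theorem applies. Let $\lambda_1>\dots>\lambda_k=\lambda^*$ be multipliers. Equation (1.5) with $\lambda_0=\lambda^*$ gives $L_{i,i+1}\ge0$. Hence $f_1\ge\dots\ge f_k$, and Corollary 2.1 yields $k-1\le2q$. □

**Example.** For $q\ge1$ take $g=g_{1,q}$, $A=\operatorname{diag}(1,1,2,\dots,q)$ and $a=(q+2,\varepsilon,\dots,\varepsilon)^T$. The multipliers are the real zeros of

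$$\frac{(q+2)^2}{(1+\lambda)^2}-\sum_{j=1}^q\frac{\varepsilon^2}{(j-\lambda)^2}-1 .$$

For small $\varepsilon>0$ this function is positive at $\frac12,\frac32,\dots,q+\frac12$. It tends to $-\infty$ at $1,\dots,q$ and to $-1$ at infinity. So it has a zero $\lambda^*\in(\frac12,1)$, where $A+\lambda^*B$ is positive definite, and $2q$ larger zeros. Thus the number $2q+1$ cannot be lowered, even for a strictly convex objective.

## 3. Problems with Prescribed Stationary Values.

We now show that Theorem 2.1 gives all restrictions that hold independently of the dimension. In this section $L$ is the Loewner matrix with nodes $\lambda_i$, values $f_i$ and zero diagonal.

**Lemma 3.1.** *Let $g$ be given, and let $\hat x_1,\dots,\hat x_k$ be linearly independent with $\hat x_i^T\hat B\hat x_j=L_{ij}$. Then there is a quadratic function $f$ for which every $(x_i,\lambda_i)$ is a stationary point of (0.1) with $f(x_i)=f_i$.*

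**Proof.** Let $X$ have the columns $\hat x_i$, and let $W$ have the columns $f_ie-\lambda_i\hat B\hat x_i$. The entries of $X^TW$ are $f_i-\lambda_iL_{ij}$, so this matrix is symmetric. With $X^+=(X^TX)^{-1}X^T$, the matrix

$$\hat A=WX^++(WX^+)^T-(X^+)^T(X^TW)X^+$$

is symmetric and satisfies $\hat AX=W$. This is (1.2). Together with $g(x_i)=L_{ii}=0$, it gives (1.1) and $f(x_i)=f_i$. □

**Lemma 3.2.** *If $\delta(f_1,\dots,f_k)\le q$, there are nodes $\lambda_1>\dots>\lambda_k$ for which $G=L+\mathbf 1\mathbf 1^T$ is positive definite on a subspace of codimension at most $q$.*

**Proof.** For a strictly increasing sequence take $\lambda_i=-f_i$. Then $G=I$. It remains to show that inserting a cyclically increasing block $(\phi_1,\dots,\phi_r)$ raises the codimension by at most one.

Choose $\gamma<\phi_1$ so that no $\phi_i$ lies in $[\gamma,\phi_1)$. Then the numbers $\sigma_i=1/(\phi_i-\gamma)$ decrease strictly. The Loewner matrix with nodes $\sigma_i$, values $\phi_i$ and zero diagonal is

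$$L_0=D(I-\mathbf 1\mathbf 1^T)D,\qquad D=\operatorname{diag}(\phi_i-\gamma).$$

It is positive definite on the hyperplane $V_0=\{c:\mathbf 1^TDc=0\}$.

Take $\xi$ in the open gap of the old nodes where the block is to be inserted, and give the new terms the nodes $\xi+\varepsilon\sigma_i$. Up to a permutation, the new matrix is

$$\begin{pmatrix}G_{\rm old}&O(1)\\O(1)&\varepsilon^{-1}L_0+\mathbf 1\mathbf 1^T\end{pmatrix}\qquad(\varepsilon\downarrow0).$$

If $G_{\rm old}$ is positive definite on $V$, this matrix is positive definite on $V\oplus V_0$ for small $\varepsilon$. □

**Theorem 3.1.** *Let $f_1,\dots,f_k$ be real numbers.*

*(i) For $p\ge k$, they form a list of stationary values of some quadratic function on the quadric $g_{p,q}=0$ if and only if $\delta(f_1,\dots,f_k)\le q$.*

*(ii) If at least $k-q$ of them are equal, they form a list of stationary values of some problem (0.1) with $\nu(B)\le q$.*

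**Proof.** (i) Necessity is Theorem 2.1. For sufficiency take $G$ from Lemma 3.2. It has at most $q$ nonpositive eigenvalues.

Choose a basis of $\mathbb R^k$ in which $G$ is diagonal with entries $1,-1,0$. Map each basis vector, according to its entry, to a positive coordinate vector of $B=\operatorname{diag}(I_p,-I_q)$, to a negative one, or to the sum of a positive and a negative one. There are enough coordinates to use each at most once. The resulting linear map is injective and carries the form $G$ to the form $B$.

The images $x_i$ of the unit vectors are therefore linearly independent, and $\hat x_i^T\hat B\hat x_j=G_{ij}-1=L_{ij}$. Lemma 3.1 applies.

(ii) By (i) we may assume $k\ge2$. Take any nodes $\lambda_1>\dots>\lambda_k$ and affinely independent points $x_1,\dots,x_k\in\mathbb R^{k-1}$. Define $\hat B$ by $\hat x_i^T\hat B\hat x_j=L_{ij}$. Then $B$ represents the form $L$ on the hyperplane $\mathbf 1^Tc=0$. This form vanishes on the vectors supported on the indices of the equal values. They form a subspace of codimension at most $q$ in the hyperplane, so $\nu(B)\le q$. Lemma 3.1 applies again. □

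Replacing $f$ by $f-\xi g$ adds $\xi$ to all these multipliers. They can therefore be made positive, and the same lists occur for the constraint $g(x)\le0$.

## 4. Complete Lists on a Fixed Ellipsoid or Hyperboloid.

In Theorem 3.1 the dimension grows with $k$, and the problem may have further stationary points. We now fix $g=g_{p,q}$ and $n=p+q$, and ask for the complete lists of problem (0.1).

### 4.1 The Secular Equation.

Put $x(\lambda)=-(A+\lambda B)^{-1}a$ and

$$h(\lambda)=f(x(\lambda))+\lambda g(x(\lambda))=a_0-\lambda-a^T(A+\lambda B)^{-1}a.\tag{4.1}$$

Then $h'(\lambda)=g(x(\lambda))$, so $h'(\lambda)=0$ is the secular equation.

We call $f$ *generic* if $\det(A+\lambda B)$ has $n$ distinct complex roots, each of them is a pole of $h$, and the real zeros of $h'$ are simple. The other functions lie in a proper algebraic subset, given by discriminants and a resultant. To see that the subset is proper, take a diagonal pencil with distinct roots and $a=\varepsilon\mathbf 1$. For small $\varepsilon>0$, $h'$ has two simple complex zeros near each root.

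For generic $f$ the linear system in (1.1) is inconsistent at the roots. So the multipliers are exactly the real critical points of $h$, and the stationary values are the corresponding critical values. We call a finite simple real pole of $h$ *rising* or *falling* according to whether $h'>0$ or $h'<0$ near it.

**Lemma 4.1.** *Let $h$ be a real rational function with $h(\lambda)=-\lambda+O(1)$ at infinity. Let its poles and the real zeros of $h'$ be simple. Suppose that it has $r_+$ rising poles, $r_-$ falling poles and $c$ poles in $\mathbb C^+$. Then $h$ is the function (4.1) of a generic $f$ if and only if*

$$p=r_++c,\qquad q=r_-+c.\tag{4.2}$$

**Proof.** Let $f$ be generic. For each root $\omega$ take $v\ne0$ with $(A+\omega B)v=0$, real if $\omega$ is real. These vectors form a basis of $\mathbb C^n$ that is orthogonal for the bilinear form $B$. Thus

$$h(\lambda)=a_0-\lambda-\sum_\omega\frac{(a^Tv)^2}{(\lambda-\omega)\,v^TBv}.$$

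A real pole is rising exactly when $v^TBv>0$. For nonreal $\omega$, scale $v$ so that $v^TBv=1$. Since $v^TB\bar v=0$, the form $B$ has the matrix $\operatorname{diag}(\frac12,-\frac12)$ on $\operatorname{Re}v,\operatorname{Im}v$. The law of inertia gives (4.2).

Conversely, we realize the partial fractions of $h$ one at a time.

- For a real pole, write the term as $-\sigma\gamma^2/(\lambda-\omega)$ with $\sigma=\pm1$ and $\gamma$ real. Take a real variable $u$, and add $\sigma u^2$ to $g$ and $-\sigma\omega u^2+2\gamma u$ to $f$.
- For a conjugate pair, write the two terms as $-\operatorname{Re}\big(\gamma^2/(\lambda-\omega)\big)$ for real $\lambda$. Take a complex variable $z$, and add $\operatorname{Re}z^2$ to $g$ and $\operatorname{Re}(-\omega z^2+2\gamma z)$ to $f$.

In each case the stationary value of the corresponding part of $f+\lambda g$ is the required term. Finally add $-1$ to $g$ and the constant term of $h$ to $f$. By (4.2), $g=g_{p,q}$ after a permutation of the variables. The roots of $\det(A+\lambda B)$ are the $n$ finite poles of $h$, so $f$ is generic. □

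### 4.2 Characterization of the Complete Lists.

Let $k\ge2$ be even. In a noncrossing partition of $\{1,\dots,k\}$ into pairs, each pair consists of an odd index $i$ and an even index $j$. Call the pair *inverted* if $f_i\ge f_j$. Define

$$\begin{aligned}m&=\text{the least number of inverted pairs in such a partition},\\ s_+&=\#\{j<k:\ j\text{ odd},\ f_j\le f_{j+1}\},\\ s_-&=\#\{j<k:\ j\text{ even},\ f_j\ge f_{j+1}\}.\end{aligned}$$

**Theorem 4.1.** *A nonempty sequence $(f_1,\dots,f_k)$ is the complete list of stationary values of a generic quadratic function on the quadric $g_{p,q}=0$ if and only if $k$ is even and*

$$m+s_+\le p,\qquad m+s_-\le q.\tag{4.3}$$

The proof uses the chord diagram formed by the preimage of the real line under $h$. Such diagrams were studied by Eremenko and Gabrielov [5] and by Natanzon, Shapiro and Vainshtein [11]. The gluing construction below is that of [11, Theorem 1], where the critical values are distinct. We repeat it because we allow equal values and must keep track of the poles.

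**Proof.** *Necessity.* The derivative $h'$ tends to $-1$ at $\pm\infty$. It changes sign at every $\lambda_j$ and at no pole. Hence $k$ is even, and on $(\lambda_{j+1},\lambda_j)$ we have $h'>0$ for odd $j$ and $h'<0$ for even $j$. An interval counted by $s_+$ must therefore contain a rising pole, and one counted by $s_-$ a falling pole. So $r_\pm\ge s_\pm$. By (4.2), it remains to prove $c\ge m$.

Consider the finite graph

$$\Gamma=\{z\in\mathbb C^+:\ h(z)\in\mathbb R\cup\{\infty\}\},$$

with edges directed so that $h$ increases along them. All poles of $h$, including $\infty$, are simple. Hence $\Gamma$ reaches $\mathbb R\cup\{\infty\}$ only at $\lambda_1,\dots,\lambda_k$, with one edge at each. For odd $j$ we have $h''(\lambda_j)<0$, and this edge leaves $\lambda_j$. For even $j$ it arrives at $\lambda_j$.

At a vertex in $\mathbb C^+$, that is, at a critical point of $h$, incoming and outgoing edges alternate. Continue each incoming edge by the next outgoing edge in counterclockwise order. This gives edge-disjoint paths from the odd $\lambda_i$ to the even $\lambda_j$. After their corners are rounded off they are disjoint, so their endpoints form a noncrossing partition into pairs.

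If such a pair is inverted, $h$ must pass through $\infty$ along its path. A pole is not a vertex, so it lies on at most one path. Hence $c\ge m$.

*Sufficiency.* Mark points $1,\dots,k$ clockwise on the boundary of a closed disc $\Delta$. Draw disjoint chords according to a noncrossing partition into pairs with $m$ inverted pairs. Direct every chord from its odd end to its even end. Direct every boundary arc between neighbouring points from its even end to its odd end. Then the boundary of every face is a directed cycle.

We define a map $H$ on this graph by $H(j)=f_j$, letting $H$ run along each edge in the positive direction of $\mathbb R\cup\{\infty\}$. On an edge we may prescribe any positive number of passages through $\infty$. We may prescribe none exactly when the value at the head exceeds the value at the tail. We prescribe:

- one passage on each inverted chord;
- one passage on the arc between $j$ and $j+1$, for each $j$ counted by $s_+$ or $s_-$;
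- $p-m-s_+$ further passages on the clockwise arc from $1$ to $2$;
- $1+q-m-s_-$ passages on the clockwise arc from $k$ to $1$.

There are no other passages. By (4.3) and the definitions of $m$ and $s_\pm$, these choices are possible.

The boundary of each face now covers $\mathbb R\cup\{\infty\}$ with some degree $d\ge1$. Extend $H$ over the face as a topological copy of $z\mapsto z^d$. Map the face onto the upper half plane if its boundary is directed counterclockwise, and onto the lower half plane otherwise. Glue a mirror copy of $\Delta$ to $\Delta$, and use $\overline H$ on the copy.

The result is an orientation preserving branched covering of the Riemann sphere by a sphere. It has local degree $2$ at $1,\dots,k$. All its other branch points lie inside faces and have nonreal values.

Pull back the complex structure by $H$. By the uniformization theorem, $H$ becomes a rational function $h$. The reflection is an antiholomorphic involution with fixed points, so we may choose the coordinate $\lambda$ such that $\Delta$ is the closed upper half plane and $h$ is real. We also place one of the poles on the clockwise arc from $k$ to $1$ at $\lambda=\infty$.

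The real critical points of $h$ are then $\lambda_1>\dots>\lambda_k$. They are simple, and $h(\lambda_j)=f_j$. As a function of $\lambda$, $h$ increases on $(\lambda_{j+1},\lambda_j)$ for odd $j$ and decreases on the other arcs. After a positive scaling of $\lambda$, we have $h(\lambda)=-\lambda+O(1)$ at infinity. All poles are simple, and by construction

$$c=m,\qquad r_+=p-m,\qquad r_-=q-m .$$

Lemma 4.1 now provides the required generic function $f$. □

**Examples.**

(1) Let $q=0$. By Theorem 2.1 the list is strictly increasing, and then $m=s_-=0$ and $s_+=k/2$. So the complete lists of generic functions on a sphere in $\mathbb R^n$ are exactly the strictly increasing sequences of even length between $2$ and $2n$.

(2) Let $p=q=1$ and $k=4$. The pairs $\{1,2\},\{3,4\}$ always violate the first inequality in (4.3). For the pairs $\{1,4\},\{2,3\}$, condition (4.3) requires $f_1<f_4$ and at least two of the inequalities $f_1>f_2$, $f_2>f_3$, $f_3>f_4$. Hence four numbers form the complete list of a generic quadratic function on the hyperbola $u^2-v^2-1=0$ if and only if

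$$f_3<f_2<f_1<f_4,\qquad f_2<f_1<f_4<f_3,\qquad\text{or}\qquad f_1<f_4<f_3<f_2 .$$
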